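# Inertial cutting algorithms with line-search process and the optimal complexity of smooth quasi-nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations are needed to find a point with $\|x-Tx\|\le\varepsilon$ when $T$ is a quasi-nonexpansive mapping of an infinite-dimensional Hilbert space and its derivative has a given concave modulus of continuity. For a Lipschitz derivative the answer has order $\varepsilon^{-3/2}$, whereas the standard estimates for Mann and inertial Mann iterations give $\varepsilon^{-2}$. A single algorithm attains the optimal order for every modulus. It evaluates only $T$ and knows neither the modulus nor the distance to a solution. The matching lower bound holds for randomized algorithms. For deterministic algorithms, bounds on all higher derivatives do not improve the exponent $3/2$. As a consequence, $\varepsilon^{-3/2}$ is also the optimal order for unconstrained Lipschitz equations with a Lipschitz derivative under the Minty condition. We also give a weakly convergent version for finding a fixed point of $T$ that solves a monotone Lipschitz variational inequality, when $I-T$ is demiclosed at zero.

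**Keywords** Quasi-nonexpansive mapping · Inertial method · Halpern iteration · Variational inequality problem · Minty condition · Oracle complexity

**Mathematics Subject Classification (2020)** 47H09 · 47J20 · 47J25 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality for an operator $A:H\to H$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$. The fixed point problem for $T:H\to H$ asks for a point of $Fix(T)=\{x:Tx=x\}$.

The classical tools for these problems are the extragradient method of Korpelevich [14] and the iteration of Mann [19]. Censor, Gibali and Reich [6] made the former cheaper by projecting onto a half-space in its second step. Thong and Hieu [25] added a line search and the inertial term of Alvarez and Attouch [1]. Their first algorithm reads

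$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n, \tag{2}$$

where $z_n$ is a subgradient extragradient step from $w_n$. They proved weak convergence to a point of $Fix(T)\cap VI(C,A)$ when $A$ is monotone and Lipschitz, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero.

Inertia is put into (2) to gain speed. However, the analysis in [25] rests on the square summability of the residuals. It gives $O(\varepsilon^{-2})$ steps to reach a residual $\varepsilon$, which is also the bound without inertia.

For *nonexpansive* mappings, acceleration is well understood. The iteration of Halpern [12],

$$y_{k+1}=\frac1{k+1}\,y_1+\frac k{k+1}\,Ty_k, \tag{3}$$

needs $O(\varepsilon^{-1})$ steps [17, 23]. This is optimal [22], and Jang and Ryu [13] showed that access to derivatives does not improve the worst case. The analysis of (3) compares the values of $T$ at consecutive iterates. It tolerates a small amount of expansion [10], but quasi-nonexpansiveness gives no such control.

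The same order $\varepsilon^{-2}$ appears for nonmonotone equations under the Minty condition or its weak form [8, 11]. Better dimension-free rates are known for methods that evaluate derivatives and solve regularized Taylor models [18].

The quasi-nonexpansive mapping tested in [25] that fails to be nonexpansive, $Tx=\frac x2\sin x$, is smooth. This suggests a question: *can a smooth quasi-nonexpansive problem be accelerated using only values of $T$, and by how much?*

We answer this question up to absolute constants. Suppose that $T'$ is $M$-Lipschitz, that a fixed point lies within distance $R$ of the starting point, and that $\varepsilon\le R/12$. In infinite dimension, the optimal number of evaluations has order

$$\min\left\{\frac{R^2}{\varepsilon^2},\ \frac R\varepsilon+\frac{\sqrt M\,R^2}{\varepsilon^{3/2}}\right\}. \tag{4}$$

For fixed $M>0$ and $R$, the optimal residual after $N$ evaluations is therefore of order $N^{-2/3}$. More precisely, we prove the following.

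- For every concave modulus of continuity of $T'$, Algorithm 1 is optimal up to an absolute constant, even among randomized algorithms (Theorems 3.1 and 4.1).
- For deterministic algorithms, the exponent $3/2$ persists when all derivatives of $T$ are bounded (Theorem 4.2). In nonconvex minimization, by contrast, a Lipschitz third derivative lowers the exponent obtained in [4] from $7/4$ to $5/3$.
- The order $\varepsilon^{-3/2}$ is attainable and optimal for unconstrained Minty and weak Minty equations whose operator and derivative are Lipschitz (Corollaries 3.1 and 4.1).
- Under the hypotheses of [25], Algorithm 2 converges weakly to a common solution. If $T'$ is Lipschitz on bounded sets, both residuals are $O(N^{-2/3})$. They are measured at two points at distance $O(N^{-1/3})$ (Theorem 3.2), and Remark 4.1 shows that two points are necessary.

To our knowledge, no dimension-free exponent below $2$ was known for smooth quasi-nonexpansive or Minty problems when only values of the operator are used.

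The method runs (3) and extrapolates each step far in both directions. If $T$ expands the step noticeably, the two extrapolated points yield a half-space that contains $Fix(T)$ and is far from the anchor $y_1$. We then project onto that half-space and restart.

The principle of profiting from the failure of an accelerated method is due to Carmon, Duchi, Hinder and Sidford [4]. They turn negative curvature into a decrease of an objective function. Here there is no objective function, and the two-point half-space takes its place. Projection onto separating half-spaces is classical, see [2, 24].

Section 2 fixes the definitions. Section 3 presents the algorithms and the upper bounds. Section 4 constructs the examples that prove optimality.

## 2 Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $N_C$ for the normal cone of $C$. We use the standard inequality

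$$\|P_Dx-p\|^2\le\|x-p\|^2-\operatorname{dist}(x,D)^2\quad\forall p\in D. \tag{5}$$

**Definition 2.1** For $T:H\to H$, put

$$Q(T)=\{p\in H:\|Tx-p\|\le\|x-p\|\ \ \forall x\in H\}\subset Fix(T).$$

The mapping $T$ is *quasi-nonexpansive* if $Q(T)=Fix(T)\ne\emptyset$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 2.2** A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The mapping $T$ is *$\omega$-smooth* on a convex set if it is Fréchet differentiable there and

$$\|T'(x)-T'(y)\|\le\omega(\|x-y\|)$$

for all $x,y$ in the set. If no set is named, the set is $H$.

For $y$ and $y+h$ in such a set, and for $\lambda\ge1$, we have

$$\|T(y+h)-Ty-T'(y)h\|\le\|h\|\,\omega(\|h\|),\qquad \omega(\lambda t)\le\lambda\,\omega(t). \tag{6}$$

For $0<\varepsilon\le R$, define

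$$r=r(\varepsilon,R,\omega)=\max\big(\{\varepsilon\}\cup\{t\in[\varepsilon,R]:t\,\omega(t)\le\varepsilon\}\big). \tag{7}$$

This is the radius on which $T$ is affine up to an error $\varepsilon$, truncated to $[\varepsilon,R]$. We will show that the complexity has order $R^2/(\varepsilon r)$. For $\omega(t)=Mt$ this is (4). For $\omega(t)=Mt^\nu$ with $M>0$ and $0<\nu\le1$, it has order $\varepsilon^{-(2+\nu)/(1+\nu)}$ as $\varepsilon\to0$.

**Definition 2.3** An *algorithm with $N$ evaluations* chooses at most $N$ points in succession, receives the value of the unknown mapping at each, and then outputs a point. Each choice may depend arbitrarily on the earlier answers and on the parameters of the problem class. A *randomized* algorithm also uses a random seed, and its rules are assumed measurable.

**Lemma 2.1** ([21]) *Let $\Omega\subset H$ be nonempty. If $\|x_n-p\|$ converges for each $p\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ belong to $\Omega$, then $\{x_n\}$ has a weak limit in $\Omega$.*

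**Lemma 2.2** *Let $A$ be monotone and continuous. If $z_n\in C$, $v_n\in Az_n+N_C(z_n)$, $z_n\rightharpoonup z$ and $v_n\to0$, then $z\in VI(C,A)$.*

*Proof* This is Minty's argument. We have $z\in C$, and for $x\in C$,

$$\langle Ax,x-z_n\rangle\ge\langle Az_n,x-z_n\rangle\ge\langle v_n,x-z_n\rangle\to0.$$

Hence $\langle Ax,x-z\rangle\ge0$. Replace $x$ by $z+t(x-z)$, divide by $t$ and let $t\downarrow0$. □

## 3 Main results

In this section we always assume that $Q(T)\ne\emptyset$. For $u,v\in H$, define

$$h_{u,v}(z)=\tfrac12\big(\|Tu-z\|^2+\|Tv-z\|^2-\|u-z\|^2-\|v-z\|^2\big),$$

$$D(u,v)=\{z\in H:h_{u,v}(z)\le0\}.$$

**Lemma 3.1** *Let $y=\frac12(u+v)$ and $g=y-\frac12(Tu+Tv)$. Then*

$$h_{u,v}(z)=\|g\|^2+2\langle g,z-y\rangle+\tfrac14\big(\|Tu-Tv\|^2-\|u-v\|^2\big). \tag{8}$$

*The set $D(u,v)$ contains $Q(T)$ and is either a closed half-space or $H$. Moreover,*

$$h_{u,v}(x)\le2\|g\|\operatorname{dist}(x,D(u,v))\quad\forall x\in H. \tag{9}$$

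*Proof* Formula (8) follows from the parallelogram law, and the inclusion follows from the definition of $Q(T)$. The function $h_{u,v}$ is affine with gradient $2g$ and is nonpositive at $P_{D(u,v)}x$. This gives (9). □

The last term of (8) is the source of the acceleration. Expansion between $u$ and $v$ shifts the half-space by an amount inversely proportional to $\|g\|$, and smoothness keeps $g$ small even when $u$ and $v$ are far apart.

---

**Procedure 1**

**Initialization:** Given $x\in H$, an integer $m\ge1$ and $\varepsilon>0$, put $d=m\varepsilon$ and $y_1=x$.

**Iterative Steps:** For $k=1,\dots,m$:

**Step 1.** Evaluate $Ty_k$. If $\operatorname{dist}(x,D(y_k,y_k))\ge d/4$, return this half-space. Otherwise, if $k=m$, return the point $y_m$.

**Step 2.** Put $y_{k+1}=\dfrac{x+kTy_k}{k+1}$.

**Step 3.** If $y_{k+1}\neq y_k$, evaluate $T$ at the two inertial points

$$w_k^\pm=y_k\pm\rho_k\frac{y_{k+1}-y_k}{\|y_{k+1}-y_k\|},\qquad \rho_k=8d\sqrt{m/k}.$$

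If $\operatorname{dist}(x,D(w_k^+,w_k^-))\ge d/4$, return this half-space.

---

The procedure uses at most $3m$ evaluations.

**Lemma 3.2** *Let $p\in Q(T)$. Assume either that $m=1$, or that $T$ is $\omega$-smooth on the closed ball with center $p$ and radius $\|x-p\|+8m^{3/2}\varepsilon$ and*

$$m\,\omega(m\varepsilon)\le10^{-3}. \tag{10}$$

*If Procedure 1 returns a point $y$, then*

$$\|y-Ty\|\le\varepsilon\quad\text{and}\quad\|y-x\|\le m\varepsilon. \tag{11}$$

*Proof* By induction, $\|y_k-p\|\le\|x-p\|$. Thus every point used by the procedure lies in the stated ball. Put $g_k=y_k-Ty_k$ and $\Delta_k=y_{k+1}-y_k$. Step 2 gives

$$(k+1)\Delta_k=x-y_k-kg_k,\qquad k\Delta_k=x-y_{k+1}-kg_k,\qquad k(x-y_k)=\sum_{i<k}ig_i. \tag{12}$$

We use the potential from the analysis of Halpern's iteration in [9, 17],

$$V_k=k(k-1)\|g_k\|^2-2k\langle g_k,x-y_k\rangle=k^2\|g_k\|^2-k\,h_{y_k,y_k}(x).$$

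Let

$$E_k=\|Ty_{k+1}-Ty_k\|^2-\|\Delta_k\|^2=\|g_{k+1}-g_k\|^2-2\langle g_{k+1},\Delta_k\rangle+2\langle g_k,\Delta_k\rangle.$$

Substitute the second identity of (12) into $\langle g_{k+1},\Delta_k\rangle$ and the first into $\langle g_k,\Delta_k\rangle$. This yields $k(k+1)E_k=V_{k+1}-V_k$. We have $V_1=0$, and no half-space was returned in Step 1. Hence (9) gives

$$n^2\|g_n\|^2\le\frac d2\,n\|g_n\|+\sum_{k<n}k(k+1)E_k,\qquad 1\le n\le m. \tag{13}$$

We prove by induction that $n\|g_n\|\le d$ for $n\le m$. For $n=1$ this follows from (13) without any smoothness. Let $n\ge2$ and assume the bound for all smaller indices. By (12),

$$\|x-y_k\|\le d\quad(k\le n),\qquad \|\Delta_k\|\le\frac{2d}{k+1}\quad(k<n). \tag{14}$$

Fix $k<n$ with $\Delta_k\neq0$, and put

$$e=\frac{\Delta_k}{\|\Delta_k\|},\qquad b=\frac{\|Tw_k^+-Tw_k^-\|}{2\rho_k},\qquad \bar g=y_k-\frac{Tw_k^++Tw_k^-}2.$$

Apply (6) at $y_k$ with $h=\pm\rho_ke$. The linear terms cancel in $\bar g$, so

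$$\|\bar g\|\le\frac dk+\rho_k\,\omega(\rho_k),\qquad \|T'(y_k)e\|\le b+\omega(\rho_k). \tag{15}$$

No half-space was returned in Step 3. Therefore (8), (9) and (14) give

$$\rho_k^2(b^2-1)\le\frac d2\|\bar g\|+2\|\bar g\|\,\|x-y_k\|\le\frac52\,d\,\|\bar g\|.$$

Using (15) and $\omega(\rho_k)\le(\rho_k/d)\,\omega(d)$, we obtain

$$b^2\le1+\frac52\left(\frac1{64m}+\omega(d)\right),\qquad\text{so}\qquad b\le1+\frac5{256m}+\frac54\,\omega(d).$$

Since $\|\Delta_k\|\le\rho_k$, another application of (6) shows that

$$\frac{\|Ty_{k+1}-Ty_k\|}{\|\Delta_k\|}\le b+2\omega(\rho_k)\le1+\delta_k,\qquad \delta_k:=\frac5{256m}+\left(\frac54+16\sqrt{\frac mk}\right)\omega(d).$$

Together with (14), this gives $k(k+1)E_k\le4d^2(2\delta_k+\delta_k^2)$. The same bound is trivial when $\Delta_k=0$. By (10),

$$\sum_{k\le m}\delta_k\le\frac5{256}+\left(\frac54+32\right)m\,\omega(d)<0.06.$$

The sum in (13) is therefore at most $4d^2(0.12+0.0036)<d^2/2$. Thus $a=n\|g_n\|$ satisfies $a^2\le da/2+d^2/2$, which forces $a\le d$. This completes the induction.

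Taking $n=m$ gives $\|g_m\|\le\varepsilon$, and (12) gives $\|x-y_m\|\le d$. □

The largest $m$ allowed by (10) is unknown. The next algorithm adjusts $m$ by a line search.

---

**Algorithm 1**

**Initialization:** Given $x_0\in H$ and $\varepsilon>0$, put $x=x_0$ and $m=1$.

**Iterative Steps:**

**Step 1.** Run Procedure 1 with $(x,m,\varepsilon)$.

**Step 2.** If it returns a half-space $D$, replace $x$ by $P_Dx$ and $m$ by $2m$. Go to Step 1.

**Step 3.** If it returns a point $y$ satisfying (11), stop and output $y$. Otherwise replace $m$ by $m/2$ and go to Step 1.

---

We call one pass through these steps a *round of length $m$*. The round *cuts* if it produces a half-space, and it *fails* if it halves $m$. By Lemma 3.2 a round of length $1$ never fails, so the algorithm is well defined.

**Lemma 3.3** *Let $p\in Q(T)$ and $\|x_0-p\|\le R$. Let $\bar m\ge1$ be a power of two such that no round of length at most $\bar m$ fails. Then Algorithm 1 stops, and the lengths of its rounds add up to at most*

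$$3\bar m+\frac{48R^2}{\varepsilon^2\bar m}. \tag{16}$$

*Proof* By (5), a cutting round of length $m$ decreases $\|x-p\|^2$ by at least $m^2\varepsilon^2/16$. Hence the squared lengths of the cutting rounds add up to at most $16R^2/\varepsilon^2$.

Each length $m<\bar m$ occurs at most once, because a return to it would require a failure at length $2m\le\bar m$. So the total length of the cutting rounds is at most

$$\bar m-1+\frac{16R^2}{\varepsilon^2\bar m}.$$

Match each non-cutting round of length $2m$ with the latest earlier round that raised the length from $m$ to $2m$. This matching is injective, since after a non-cutting round the algorithm either stops or returns to length $m$. A non-cutting round of length $1$ is the last round. Thus the total length of all rounds is at most one plus three times that of the cutting rounds. □

**Theorem 3.1** *Let $p\in Q(T)$, $\|x_0-p\|\le R$ and $0<\varepsilon\le R$. Algorithm 1 outputs a point $y$ with $\|y-Ty\|\le\varepsilon$ after at most $153R^2/\varepsilon^2$ evaluations of $T$. If $T$ is $\omega$-smooth, the number of evaluations is at most*

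$$c\,\frac{R^2}{\varepsilon\,r(\varepsilon,R,\omega)},$$

*where $c$ is an absolute constant. In particular, if $T'$ is $M$-Lipschitz, it is at most an absolute constant times (4).*

*Proof* If $\bar m\le R/\varepsilon$ satisfies the hypothesis of Lemma 3.3, then (16) bounds the number of evaluations by $153R^2/(\varepsilon^2\bar m)$. The choice $\bar m=1$ proves the first claim.

For the second, let $\bar m$ be the largest power of two not exceeding $\max\{1,r/(1000\varepsilon)\}$. If $2\le m\le\bar m$, then $r>\varepsilon$, so $r\omega(r)\le\varepsilon$ and

$$m\,\omega(m\varepsilon)\le\frac{r\,\omega(r)}{1000\,\varepsilon}\le10^{-3}.$$

By Lemma 3.2, no round of length at most $\bar m$ fails. Since $r/(2000\varepsilon)\le\bar m\le R/\varepsilon$, the claim follows. □

**Corollary 3.1** *Let $F:H\to H$ be $L$-Lipschitz with an $M$-Lipschitz derivative. Suppose that some $p$ with $\|x_0-p\|\le R$ satisfies the weak Minty condition*

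$$\langle Fx,x-p\rangle\ge-\frac1{8L}\|Fx\|^2\quad\forall x\in H.$$

*For $0<\varepsilon\le LR$, a point with $\|Fy\|\le\varepsilon$ can be found, knowing $L$, with a number of evaluations of $F$ at most an absolute constant times*

$$\min\left\{\frac{L^2R^2}{\varepsilon^2},\ \frac{LR}\varepsilon+\frac{L\sqrt M\,R^2}{\varepsilon^{3/2}}\right\}. \tag{17}$$

*Proof* Following [11], consider the damped extragradient mapping

$$Tx=x-\frac1{4L}Fu,\qquad u=x-\frac1{2L}Fx.$$

We have $\|Fu-Fx\|\le\frac12\|Fx\|$. Hence $\frac12\|Fx\|\le\|Fu\|\le\frac32\|Fx\|$, and

$$2\langle Fu,Fx\rangle\ge\|Fu\|^2+\tfrac34\|Fx\|^2\ge\tfrac43\|Fu\|^2.$$

It follows that

$$\langle Fu,x-p\rangle\ge\left(\frac1{3L}-\frac1{8L}\right)\|Fu\|^2\ge\frac1{8L}\|Fu\|^2,$$

which gives $p\in Q(T)$. Also $\|Fx\|\le8L\|x-Tx\|$. Finally,

$$T'(x)=I-\frac1{4L}F'(u)\Big(I-\frac1{2L}F'(x)\Big)$$

is Lipschitz with constant $\frac1{4L}(\frac94M+\frac12M)\le M/L$. Apply Theorem 3.1 with tolerance $\varepsilon/(8L)$. □

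We now turn to the common solution problem of [25]. Let $A$ be monotone and $L$-Lipschitz on $H$, and fix $\gamma>0$ and $l,\mu\in(0,1)$. The next procedure is the anchored extragradient method of Lee and Kim [15], in its constrained form [3], equipped with the line search used in [25].

---

**Procedure 2**

**Initialization:** Given $x,m,\varepsilon$, put $d=m\varepsilon$, $z_0=x$, $v_0=0$ and $\Gamma_0=0$.

**Iterative Steps:** For $k=1,\dots,m$:

**Step 1.** Take the first $\tau_k$ in the list $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\Gamma_k=\Gamma_{k-1}+\tau_k,\qquad u_k=\frac{\tau_kx+\Gamma_{k-1}z_{k-1}}{\Gamma_k},$$

$$w_k=u_k-\frac{\tau_k\Gamma_{k-1}}{\Gamma_k}v_{k-1},\qquad z_k=P_C(u_k-\tau_kAw_k)$$

satisfy

$$\tau_k\|Aw_k-Az_k\|\le\mu\|w_k-z_k\|. \tag{18}$$

**Step 2.** Put $v_k=(u_k-z_k)/\tau_k-Aw_k+Az_k$ and $D_k=\{z:\langle v_k,z-z_k\rangle\le0\}$. If $\operatorname{dist}(x,D_k)\ge d/4$, return $D_k$. Otherwise, if $k=m$, return the point $z_m$.

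---

Condition (18) holds whenever $\tau_k\le\mu/L$. Hence $\tau_k\ge\underline\tau:=\min\{\gamma,\mu l/L\}$, and the number of trials per step is bounded in terms of $\gamma,l,\mu,L$.

**Lemma 3.4** *Each $D_k$ contains $VI(C,A)$. If Procedure 2 returns a point $z$, then $z\in C$ and*

$$\operatorname{dist}(0,Az+N_C(z))\le\frac{\varepsilon}{2\underline\tau},\qquad\|z-x\|\le\frac{m\varepsilon}{1-\mu}.$$

*Proof* For $k\ge1$ we have $v_k\in Az_k+N_C(z_k)$. The first claim follows from the monotonicity of $A+N_C$.

Put $b_k=\Gamma_kv_k$ and $q_k=\Gamma_k(u_k-z_k)/\tau_k$. Then (18) becomes

$$\|b_k-q_k\|\le\mu\|b_{k-1}-q_k\|, \tag{19}$$

and the definition of $u_k$ gives

$$\Gamma_kz_k=\Gamma_{k-1}z_{k-1}+\tau_k(x-q_k). \tag{20}$$

By (20) and monotonicity (or by $\Gamma_0=0$ when $k=1$),

$$0\le\frac{\Gamma_k\Gamma_{k-1}}{\tau_k}\langle v_k-v_{k-1},z_k-z_{k-1}\rangle=\langle b_k,x-z_k-q_k\rangle-\langle b_{k-1},x-z_{k-1}-q_k\rangle.$$

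Squaring (19) and using $\mu<1$ gives $2\langle b_k-b_{k-1},q_k\rangle\ge\|b_k\|^2-\|b_{k-1}\|^2$. Summing, we obtain

$$\tfrac12\|b_k\|^2\le\langle b_k,x-z_k\rangle\le\|b_k\|\operatorname{dist}(x,D_k).$$

If no half-space is returned, then $\|b_k\|\le d/2$ for all $k\le m$. Since $\Gamma_m\ge m\underline\tau$, we get $\|v_m\|\le\varepsilon/(2\underline\tau)$. By (19), $\|q_k\|\le d/(1-\mu)$. By (20), $x-z_m$ is a convex combination of $q_1,\dots,q_m$, which proves the last bound. □

---

**Algorithm 2**

**Initialization:** Given $x_0\in H$, put $x=x_0$.

**Iterative Steps:** For $j=1,2,\dots$, perform stage $j$ as follows.

**Step 1.** Put $\varepsilon=4^{-j}$ and $m=1$.

**Step 2.** Run Procedures 1 and 2 with $(x,m,\varepsilon)$. If at least one returns a half-space, choose one such $D$, replace $x$ by $P_Dx$ and $m$ by $\min\{2m,2^j\}$, and repeat Step 2.

**Step 3.** Otherwise they return points $y$ and $z$. If $y$ satisfies (11), put $(x^{(j)},y^{(j)},z^{(j)})=(x,y,z)$ and end the stage. If not, halve $m$ and go to Step 2.

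---

**Theorem 3.2** *Let $A$ be monotone and Lipschitz, let $T$ be quasi-nonexpansive, and assume that $\Omega=Fix(T)\cap VI(C,A)\ne\emptyset$. Then every stage of Algorithm 2 ends, and the following hold.*

(i) *If $I-T$ is demiclosed at zero, then $\{x^{(j)}\}$, $\{y^{(j)}\}$ and $\{z^{(j)}\}$ converge weakly to the same point of $\Omega$.*

(ii) *If $T$ is differentiable and $T'$ is Lipschitz on bounded sets, then after $N$ evaluations of $T$, $A$ and $P_C$, the last completed stage $j$ satisfies*

$$\|y^{(j)}-Ty^{(j)}\|+\operatorname{dist}\big(0,Az^{(j)}+N_C(z^{(j)})\big)=O(N^{-2/3}),\qquad\|y^{(j)}-z^{(j)}\|=O(N^{-1/3}).$$

*Proof* Fix $p\in\Omega$ and put $R=\|x_0-p\|$. Every half-space used contains $p$, so $\|x-p\|$ never increases. The proof of Lemma 3.3 applies to stage $j$ whenever $\bar m\le2^j$ and no round of length at most $\bar m$ fails. The choice $\bar m=1$ shows that the stage ends. By (11) and Lemma 3.4,

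$$\begin{aligned}\|y^{(j)}-Ty^{(j)}\|&\le4^{-j},&\|y^{(j)}-x^{(j)}\|&\le2^{-j},\\ \operatorname{dist}\big(0,Az^{(j)}+N_C(z^{(j)})\big)&\le\frac{4^{-j}}{2\underline\tau},\qquad&\|z^{(j)}-x^{(j)}\|&\le\frac{2^{-j}}{1-\mu}.\end{aligned} \tag{21}$$

(i) By (21), demiclosedness and Lemma 2.2, every weak sequential cluster point of $\{x^{(j)}\}$ lies in $\Omega$. Lemma 2.1 and (21) give the claim.

(ii) Let $M$ be a Lipschitz constant of $T'$ on the closed ball with center $p$ and radius $R+8$. Choose an integer $j_0\ge0$ with $4^{j_0}\ge1000M$. In stage $j$ we have $8m^{3/2}\varepsilon\le8$, so Lemma 3.2 excludes failures at lengths up to $\bar m=\max\{1,2^{j-j_0}\}$.

By (16), the total length of stage $j$ is at most $3\cdot2^j+48\cdot2^{j_0}R^2\,8^j$. The first $j+1$ stages therefore cost $O(8^j)$ evaluations. Hence the last completed stage satisfies $2^{-j}=O(N^{-1/3})$, and (21) finishes the proof. □

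*Remark 3.1* Neither algorithm evaluates a derivative or uses $\omega$, $M$, $L$ or $R$. All projections other than $P_C$ are onto half-spaces, and only a bounded number of vectors is stored.

## 4 Worst-case examples

In this section $H$ is infinite-dimensional and $x_0=0$. We follow the chain method of Nemirovsky and Yudin [20], in which each evaluation reveals one new coordinate, see also [5]. Long linear chains joined by nonlinear links were used for minimax problems in [16]. Our links must also preserve quasi-nonexpansiveness, which the following form guarantees.

Let $X$ be a Euclidean space with a unit vector $e$. Given $\varepsilon>0$ and integers $m,K\ge1$, put

$$n=Km,\qquad E=X^n,\qquad\eta=12\sqrt m\,\varepsilon,\qquad\varrho=\sqrt m\,\eta=12m\varepsilon,\qquad p=(\eta e,\dots,\eta e).$$

Then $\|p\|^2=K\varrho^2$. Divide $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_K$ of length $m$. We write $w=x-p$, and $w^{[k]}$ for the restriction of $w$ to $B_k$.

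For each $w$, let $\Lambda_i(w):X\to X$ be linear maps of norm at most $1$, with $\Lambda_i=I$ for $i\in B_K$. Define

$$G(w)_i=\Lambda_i(w)w_i,\qquad Tx=p+\big(0,G(w)_1,\dots,G(w)_{n-1}\big). \tag{22}$$

Then $Fix(T)=\{p\}$ and $T$ is quasi-nonexpansive. We require that, for every $k<K$,

$$\max_{i\in B_k\cup B_{k+1}}\|w_i\|\le\frac\eta2\quad\Longrightarrow\quad\big\|\Lambda_{km}(w)\cdots\Lambda_{(k-1)m+1}(w)\big\|\le\frac34. \tag{23}$$

**Lemma 4.1** *If (23) holds and $\|x-Tx\|\le\varepsilon$, then $\|x_n-\eta e\|\le\eta/2$.*

*Proof* Put $f=x-Tx$. Then $w_1=f_1$ and $w_{i+1}=\Lambda_i(w)w_i+f_{i+1}$. Any $m$ of the numbers $\|f_i\|$ add up to at most $\sqrt m\,\varepsilon=\eta/12$.

Let $t_k=\|w_{(k-1)m+1}\|$, so that $t_1\le\eta/3$. Suppose that $t_k\le\eta/3$ and $k<K$. Then $\|w_i\|\le\eta/3+2\eta/12=\eta/2$ on $B_k\cup B_{k+1}$. By (23),

$$t_{k+1}\le\frac34\cdot\frac\eta3+\frac\eta{12}=\frac\eta3.$$

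Thus $t_K\le\eta/3$, and $\|w_n\|\le\eta/3+\eta/12<\eta/2$. □

We use two further observations. First, if $\varrho\le R$ and $K=\lfloor R^2/\varrho^2\rfloor$, then

$$\|p\|\le R,\qquad n\ge\frac{R^2}{288\,m\,\varepsilon^2}. \tag{24}$$

Second, suppose that the $k$-th block of a mapping depends only on blocks $k$ and $k+1$ of its argument, and that its $j$-th derivative has norm at most $a$ for all $k$, where $j\ge1$. Then the $j$-th derivative of the whole mapping has norm at most $\sqrt2\,a$, since each block of the argument is used at most twice.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$.

*Example 1* For $i\in B_k$ and $k<K$, let

$$\Lambda_i(w)=\left(1-\frac1m\,\chi\Big(\frac{\|w^{[k]}\|^2}{\varrho^2}\Big)\chi\Big(\frac{\|w^{[k+1]}\|^2}{\varrho^2}\Big)\right)I.$$

Condition (23) holds because $(1-1/m)^m<3/4$. For $k<K$ we have

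$$G(w)^{[k]}=w^{[k]}-\frac\varrho m\,\Psi\Big(\frac{w^{[k]}}\varrho,\frac{w^{[k+1]}}\varrho\Big),\qquad\Psi(u,v)=\chi(\|u\|^2)\chi(\|v\|^2)\,u.$$

The mapping $\Psi$ vanishes unless $\|u\|,\|v\|\le1$, and its derivatives are bounded independently of the dimension. Hence there is an absolute constant $c_0\ge1$ with $\|G'-I\|\le c_0/(2m)$ and $\|G''\|\le c_0/(m\varrho)$. Consequently,

$$\|T'(x)\|\le1+\frac{c_0}m,\qquad\|T'(x)-T'(y)\|\le\frac{c_0}m\min\Big\{1,\frac{\|x-y\|}\varrho\Big\}. \tag{25}$$

If $K=1$, then $T$ is affine and nonexpansive.

For a subspace $V\subset X$, put

$$W_t=\{x\in E:\ x_i\in V+\mathbb Re\ \text{ for } i\le t,\quad x_i\in V\ \text{ for } i>t\}.$$

We claim that

$$\operatorname{dist}(e,V)^2\ge\tfrac12\quad\Longrightarrow\quad T(W_t)\subset W_{t+1}\quad(0\le t<n). \tag{26}$$

Indeed, let $x\in W_t$. All coordinates of $Tx$ lie in $V+\mathbb Re$. Let $t<i<n$ with $i\in B_k$. If $k<K$, then all coordinates of $x^{[k+1]}$ lie in $V$, so $\|w^{[k+1]}\|^2\ge\varrho^2/2$ and $\Lambda_i(w)=I$. The same equality holds by definition if $k=K$. Hence $(Tx)_{i+1}=x_i\in V$, which proves (26).

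**Theorem 4.1** *There is an absolute constant $c'>0$ with the following property. Let $\omega$ be a modulus and $0<\varepsilon\le R/12$. For every randomized algorithm with fewer than*

$$c'\,\frac{R^2}{\varepsilon\,r(\varepsilon,R,\omega)}$$

*evaluations, there is a quasi-nonexpansive, $2$-Lipschitz, $\omega$-smooth mapping of $H$, with a unique fixed point of norm at most $R$, for which the output has residual greater than $\varepsilon$ with probability at least $3/4$.*

*Proof* We first choose the parameters of Example 1. Put $m=\lceil c_0r/\varepsilon\rceil$, so that $c_0\le m\le2c_0r/\varepsilon$. Put $c'=1/(576c_0)$.

Suppose that $12m\varepsilon\le R$, and take $K=\lfloor R^2/\varrho^2\rfloor$. Here $r<\varrho\le R$, so (7) and the continuity of $\omega$ give $r\omega(r)\ge\varepsilon$. Hence $\omega(\varrho)\ge\varepsilon/r\ge c_0/m$. Concavity and monotonicity give $\omega(t)\ge\omega(\varrho)\min\{1,t/\varrho\}$. By (25), $T$ is $\omega$-smooth and $2$-Lipschitz. By (24), $n\ge c'R^2/(\varepsilon r)$.

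Suppose instead that $12m\varepsilon>R$. Then $R<24c_0r$. We replace $m$ by $\lfloor R/(12\varepsilon)\rfloor$ and take $K=1$. Now $T$ is affine and nonexpansive, $\|p\|\le R$, and again $n\ge R/(24\varepsilon)\ge c'R^2/(\varepsilon r)$.

It remains to show that $n-1$ evaluations do not suffice. We use a random rotation, in the spirit of the reduction to Krylov methods in [7]. Take $\dim X=8n^2$ and regard $E$ as a subspace of $H$. For an orthogonal map $U$ of $E$, put

$$T_U=U\circ T\circ U^{-1}\circ P_E.$$

This mapping has all the properties required in the theorem. Replacing a query or the output by its projection onto $E$ changes no answer and does not increase the residual. So we may assume that all these points lie in $E$.

Fix the seed of the algorithm, pad the queries to exactly $n-1$, and treat the output as an $n$-th query. Let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors in $E$. We sample $U$ gradually, as an isometry on a growing subspace $Z$, starting from $Z=\{0\}$. Let $a_t$ be the $t$-th query.

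1. If $a_t\notin U(Z)$, send the normalized projection of $\zeta_t$ onto $Z^\perp$ to the normalized projection of $a_t$ onto $U(Z)^\perp$, and enlarge $Z$ accordingly. Now $\xi_t=U^{-1}a_t$ is defined.
2. If $T\xi_t\notin Z$, send its normalized projection onto $Z^\perp$ to a fresh uniformly random unit vector of $U(Z)^\perp$, and enlarge $Z$ again. Now the answer $UT\xi_t$ is defined.

Orthogonal complements are taken in $E$. At the end, complete $U$ by a uniformly random isometry between $Z^\perp$ and $U(Z)^\perp$. By invariance of Haar measure, each step draws the new image or preimage from its conditional Haar distribution given the earlier ones. Thus $U$ is Haar distributed, whatever the seed.

Let $V\subset X$ be the span of the $n^2$ coordinates of $\zeta_1,\dots,\zeta_n$. It is a uniformly random subspace of dimension $n^2$, so $\mathbb E\|P_Ve\|^2=1/8$. By Markov's inequality, $\operatorname{dist}(e,V)^2\ge1/2$ with probability at least $3/4$.

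Assume that this event occurs. Every $\zeta_t$ lies in $W_0$. By (26) and induction, $\xi_t\in W_{t-1}$, and $Z\subset W_t$ after the $t$-th answer. In particular, the last coordinate of $\xi_n$ lies in $V$, so its distance from $\eta e$ is at least $\eta/\sqrt2$. Lemma 4.1 gives

$$\|a_n-T_Ua_n\|=\|\xi_n-T\xi_n\|>\varepsilon.$$

Averaging over the seed, we find one $U$ for which the algorithm fails with probability at least $3/4$. □

**Corollary 4.1** *For $0<\varepsilon\le LR/36$, the bound (17) is optimal up to an absolute constant among randomized algorithms that succeed with probability at least $1/2$. This remains true under the Minty condition $\langle Fx,x-p\rangle\ge0$ for all $x$.*

*Proof* Apply Theorem 4.1 with tolerance $3\varepsilon/L$ and $\omega(t)=3Mt/L$, and put $F=\frac L3(I-T_U)$. Then $F$ is $L$-Lipschitz and $F'$ is $M$-Lipschitz. The Minty condition at the fixed point follows from quasi-nonexpansiveness. □

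For $\omega(t)=Mt$, the third derivative in Example 1 is unbounded as $\varepsilon\to0$. One might therefore hope that more smoothness gives more speed. The next example excludes this for deterministic algorithms. It replaces the damping by a slow rotation that accumulates along a block and is followed by a projection.

*Example 2* Let $X=\mathbb C$, viewed as a real plane, and $e=1$. Put

$$\kappa=\frac\pi{2m^{3/2}\eta}=\frac\pi{24m^2\varepsilon},\qquad a=m^{-1/2}(1,\dots,1)\in\mathbb C^m.$$

For $k<K$, define

$$\sigma_k=\kappa\langle a,x^{[k+1]}\rangle=\frac\pi{2m^2\eta}\sum_{i\in B_{k+1}}\operatorname{Re}x_i,\qquad\lambda_k=1+\chi\Big(\frac{\kappa^2\|w^{[k]}\|^2}4\Big)\big(\exp(\mathrm i\sigma_k)-1\big).$$

Then $|\lambda_k|\le1$. Let $\Pi_1$ and $\Pi_m$ replace the first and the last coordinate of a block, respectively, by its real part. Set

$$G(w)^{[k]}=\Pi_m\big(\lambda_k\,\Pi_1w^{[k]}\big)\quad(k<K),\qquad G(w)^{[K]}=w^{[K]}.$$

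This has the form (22).

Under the hypothesis of (23) we have $\kappa\|w^{[k]}\|\le\pi/(4m)<1$, so $\lambda_k=\exp(\mathrm i\sigma_k)$. Also $m\sigma_k\in[\pi/4,3\pi/4]$. The product in (23) is then the map $\zeta\mapsto\cos(m\sigma_k)\operatorname{Re}\zeta$, whose norm is at most $1/\sqrt2<3/4$. Thus (23) holds.

Next, $G(w)^{[k]}=\kappa^{-1}\Phi(\kappa w^{[k]},\kappa x^{[k+1]})$ for $k<K$, where

$$\Phi(u,v)=\Pi_m\Pi_1u+\chi(\|u\|^2/4)\,\Pi_m\Big(\big(\exp(\mathrm i\langle a,v\rangle)-1\big)\Pi_1u\Big).$$

The second term vanishes for $\|u\|\ge2$. Hence each derivative of $\Phi$ of positive order is bounded independently of $m$, and

$$\sup_x\|T^{(j)}(x)\|\le c_j\,\kappa^{j-1}\quad(j\ge1), \tag{27}$$

where $c_j$ depends only on $j$.

Finally, suppose that $x_i=0$ for all $i>t$. For such an index $i\in B_k$, the number $w_i=-\eta$ is real, and either $k=K$ or $\sigma_k=0$. Hence $G(w)_i=-\eta$. This proves

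$$x_i=0\ \ \forall i>t\quad\Longrightarrow\quad(Tx)_i=0\ \ \forall i>t+1. \tag{28}$$

**Theorem 4.2** *Let $M,R>0$ and $0<\varepsilon\le\min\{1/M,MR^2/576\}$. For every deterministic algorithm with fewer than*

$$\frac{\sqrt M\,R^2}{576\,\varepsilon^{3/2}}$$

*evaluations, there is a quasi-nonexpansive $C^\infty$ mapping $\widetilde T:H\to H$ for which the output has residual greater than $\varepsilon$. It has a unique fixed point, of norm at most $R$, and*

$$\sup_x\|\widetilde T^{(j)}(x)\|\le c_jM^{j-1}\quad\text{for all } j\ge1,$$

*where $c_j$ depends only on $j$.*

*Proof* In Example 2, take $m=\lceil(M\varepsilon)^{-1/2}\rceil\le2(M\varepsilon)^{-1/2}$. Then $\kappa\le M$ and $\varrho\le24\sqrt{\varepsilon/M}\le R$. With $K=\lfloor R^2/\varrho^2\rfloor$, (24) gives $n\ge\sqrt MR^2/(576\varepsilon^{3/2})$.

For any real linear isometry $U:\mathbb C^n\to H$, the mapping $\widetilde T=U\circ T\circ U^*$ is quasi-nonexpansive with unique fixed point $Up$. It satisfies the derivative bounds by (27).

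We choose $U$ while the algorithm runs. Let $a_1,\dots,a_{n-1}$ be the queries and $a_n$ the output. When $a_t$ is announced, choose the image of the $t$-th coordinate plane orthogonal to $a_1,\dots,a_t$ and to the planes already chosen. For the final $U$, the vector $U^*a_t$ vanishes from coordinate $t$ onward. By (28), the answer $\widetilde Ta_t$ involves only the first $t$ planes, so the construction is consistent.

The last coordinate of $U^*a_n$ is zero. By Lemma 4.1,

$$\|a_n-\widetilde Ta_n\|\ge\|U^*a_n-TU^*a_n\|>\varepsilon.\qquad\square$$

*Remark 4.1* The two points in Theorem 3.2(ii) cannot be merged without losing the worst-case rate, even for affine data. Given $N$ and $\rho\ge0$, put $n=N+1$, $\eta=R/\sqrt n$ and $s=\sqrt{\rho^2+\eta^2}$. On $\mathbb R^n\times\mathbb R$, let $A=0$, $C=\{(x,t):t=0\}$ and

$$T(x,t)=\Big((\eta,x_1,\dots,x_{n-1}),\ \frac{\rho t+\eta(x_n-\eta)}s\Big).$$

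The mapping $T$ is nonexpansive, and $((\eta,\dots,\eta),0)$ is a common solution of norm $R$.

Embed this example in $H$ as in the last proof. Fix the $t$-axis in advance and take its orthogonal complement as $C$. The output $y$ of a deterministic algorithm with $N$ evaluations then has $x_n=0$. If $y$ is within distance $\rho$ of a point $z\in C$, then $|t|\le\rho$, and the last coordinate of the residual is

$$t\Big(1-\frac\rho s\Big)+\frac{\eta^2}s\ge s-\rho.$$

Therefore a deterministic guarantee of $\|y-Ty\|\le\varepsilon$ and $\|y-z\|\le\rho$ with $z\in C$ requires

$$\varepsilon^2+2\varepsilon\rho\ge\frac{R^2}{N+1}.$$

The orders $\varepsilon=N^{-2/3}$ and $\rho=N^{-1/3}$ in Theorem 3.2 match this bound.

## 5 Conclusions

For quasi-nonexpansive mappings whose derivative has a concave modulus of continuity $\omega$, the dimension-free evaluation complexity is $R^2/(\varepsilon\,r(\varepsilon,R,\omega))$ up to absolute constants, for $\varepsilon\le R/12$. A Lipschitz derivative improves the worst-case residual rate from $N^{-1/2}$ to $N^{-2/3}$, and further derivatives give deterministic algorithms no better exponent. The rate $N^{-2/3}$ carries over to smooth unconstrained weak Minty equations and, with the residuals measured at two nearby points, to the common solution problem of [25].

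We have not optimized the constants or tested the algorithms numerically. We do not know whether Theorem 4.2 extends to randomized algorithms.
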